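# Maximal Delay Bound in Distributed Control of Timed Discrete-Event Systems: A Short Proof by Immediate Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cai, Gan and Wonham studied how long the transmission of an event may be delayed in a timed discrete-event system controlled by supervisor localization. In their model the supervisor is nonblocking, the channel has capacity one, and the recipient accepts a delivery at every state. Their main result is that, when unbounded delay is not tolerated, an incremental search finds the maximal delay bound within $m2^m$ steps, where $m$ is the state size of the system with unbounded delay. In this paper we give a short proof of that result in the same model. First, we show that robustness depends on the delay bound only through the set of transitions that the bound allows the system to use. Next, we observe that this set grows with the bound and is complete at $m$. This proves the result with $m$ steps in place of $m2^m$. Finally, an example shows that the linear order cannot be improved.

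## I. Introduction

Supervisor localization [1], [2] equips each agent of a discrete-event system with its own controllers, which jointly reproduce the behavior of a monolithic supervisor. The guarantee presumes that an event executed by one agent is known at once to the agents that need it. Before such a design is placed on a network, one must find out how late each message may be.

Zhang, Cai, Gan and Wonham formalized this question as *delay-robustness*, first for untimed systems [3] and then, in [4], for the timed discrete-event systems (TDES) of Brandin and Wonham [5]. The main result of [4] is its Proposition 2, together with its Lemmas 1 and 2 (we follow the arXiv version). It concerns a nonblocking supervisor and one event, sent over a channel of capacity one to a recipient that always accepts delivery. If unbounded delay is not tolerated, then the tolerated bounds form an interval $1,\dots,d_{max}$, possibly empty. Testing $d=1,2,\dots$ finds $d_{max}$, and $d_{max}\le m2^m$, where $m$ is the state size of the system with unbounded delay.

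The proof in [4] treats the four conditions of robustness separately, once for monotonicity in $d$ and again for termination. Monotonicity rests on reordering events. Termination uses the subset construction, a product with a complement automaton, and normal automata. We know of no other proof.

In this paper we obtain monotonicity and termination from one criterion. Label each state by the marked continuations it would have *if all deliveries from now on were immediate*. The label does not depend on the delay bound. Robustness then amounts to an initial condition and a check on each transition in use. A smaller bound uses no new transitions, which gives monotonicity. Every transition lies on a path of length at most $m$ from the initial state, which gives termination with $d_{max}\le m-1$. The proof uses only the definitions of [4].

Completing pending work before comparing an implementation with its specification is an established idea in verification. It is the flushing of Burch and Dill [6] and the aggregation of Park and Dill [7]. Labeling states by their continuations goes back to Nerode [8], and a state-based characterization of the observer property is given in [9]. Our contribution is to show that these ideas characterize timed delay-robustness exactly, for all bounds at once. Among related studies, [10] characterizes when a synchronous design is equivalent to its buffered version, [11] gives a sufficient condition for untimed delay-robustness, and [12] includes the channels in the plant before synthesis.

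Sect. II fixes the control architecture, and Sect. III recalls the channels and the definition of robustness. Sect. IV states the criterion and derives the main theorem. Sect. V works an example and Sect. VI concludes. The two lemmas are proved in the appendices.

## II. Localized Control of TDES

### A. Preliminaries

A TDES is represented by a finite deterministic generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$, with $\delta$ a partial function and with a clock event $tick\in\Sigma$. Its closed behavior $L(\mathbf G)$ consists of the strings defined from $q_0$. Its marked behavior $L_m(\mathbf G)$ consists of those ending in $Q_m$. An overbar denotes prefix closure.

In a synchronous product, written $\|$, an event is executed jointly by all components whose alphabets contain it. A product state is marked when all its components are marked. We retain only the reachable states of a product.

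For $A\subseteq\Sigma^*$ and $u\in\Sigma^*$, write $A/u:=\{w\mid uw\in A\}$. Then $A/\epsilon=A$ and $(A/u)/v=A/(uv)$.

### B. Local Controlled Behaviors

The plant consists of agents $\mathbf G_1,\dots,\mathbf G_N$, which share only $tick$. Let $\mathbf{SUP}$ be its monolithic supervisor, over the total alphabet $\Sigma$, and put $K:=L_m(\mathbf{SUP})$. The supervisor is nonblocking:
$$L(\mathbf{SUP})=\overline K. \tag{1}$$
In particular $K\neq\emptyset$.

Localization assigns local controllers and preemptors to each $\mathbf G_k$. Their product with $\mathbf G_k$ is denoted $\mathbf{SUP}_k$. An event of $\mathbf{SUP}_k$ that does not belong to $\mathbf G_k$ is *imported*. In the model of [4, Footnote 2], each controller and preemptor has a selfloop for each of its imported events wherever that event would otherwise be undefined. Hence an imported event is defined at every state of $\mathbf{SUP}_k$.

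## III. Timed Channels and Delay-Robustness

Fix an event $\sigma$ that agent $i$ imports from agent $j$, and let a new event $\sigma'$ stand for its delivery. Rename $\sigma$ as $\sigma'$ in $\mathbf{SUP}_i$, and let $\mathbf{NSUP}$ be the product of the result with all $\mathbf{SUP}_k$, $k\ne i$. Its alphabet is $\Sigma':=\Sigma\cup\{\sigma'\}$. Only the renamed component contains $\sigma'$, so
$$\sigma'\text{ is defined at every state of }\mathbf{NSUP}. \tag{2}$$
Properties (1) and (2) are all that we need from the architecture.

The channels have alphabet $\{\sigma,\sigma',tick\}$. In each, state $0$ is initial and is the only marker state.

- The unbounded channel $\mathbf{CH}_\infty$ has states $0,1$, transitions $0\xrightarrow{\sigma}1\xrightarrow{\sigma'}0$, and a $tick$ selfloop at both states.
- For an integer $d\ge1$, the channel $\mathbf{CH}_d$ has states $0,\dots,d+1$ and a $tick$ selfloop at $0$. Its other transitions are $0\xrightarrow{\sigma}1$, $k\xrightarrow{tick}k+1$ for $1\le k\le d$, and $k\xrightarrow{\sigma'}0$ for $1\le k\le d+1$.

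For $1\le d\le\infty$ put
$$\mathbf{SUP}'_d:=\mathbf{NSUP}\,\|\,\mathbf{CH}_d,\qquad B_d:=L(\mathbf{SUP}'_d),\qquad M_d:=L_m(\mathbf{SUP}'_d).$$
A *transmission* in a string runs from an occurrence of $\sigma$ to the next $\sigma'$, or to the end of the string if there is none. By the form of the channels, $B_d$ consists of the strings of $B_\infty$ with at most $d$ ticks in each transmission, and $M_d=B_d\cap M_\infty$.

Let $P:\Sigma'^*\to\Sigma^*$ erase $\sigma'$, and let $P_{ch}$ erase all events outside $\{\sigma,\sigma',tick\}$.

**Definition 1** ([4, Definitions 1 and 2]). For $1\le d\le\infty$, $\mathbf{SUP}$ is *$d$-robust* if
$$PB_d=L(\mathbf{SUP}), \tag{3}$$
$$PM_d=K, \tag{4}$$
$$(\forall s\in B_d)(\forall w\in\Sigma^*)\quad (Ps)w\in K\ \Rightarrow\ (\exists v\in\Sigma'^*)\ Pv=w\ \ \&\ \ sv\in M_d, \tag{5}$$
$$\big(P_{ch}^{-1}L(\mathbf{CH}_d)\big)\{\sigma\}\cap L(\mathbf{NSUP})\subseteq P_{ch}^{-1}L(\mathbf{CH}_d). \tag{6}$$

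In [4] this is called *delay-robust* when $d=\infty$ and *$d$-bounded delay-robust* otherwise. Algorithms 1 and 2 of [4] check (3), (4), (6) and the observer property, which is (5) with $PM_d$ in place of $K$. Given (4), this replacement changes nothing, so those algorithms test exactly Definition 1.

## IV. Faulty Transitions and Maximal Delay Bound

We work in the single generator
$$\mathbf{SUP}':=\mathbf{SUP}'_\infty=(Y,\Sigma',\eta,y_0,Y_m),\qquad m:=|Y|.$$
Let $T_d$ be the set of its transitions traversed by strings of $B_d$. Since the languages $B_d$ increase with $d$,
$$T_1\subseteq T_2\subseteq\cdots\subseteq T_\infty. \tag{7}$$

A state $y$ is a pair $(z,c)$, where $z$ is a state of $\mathbf{NSUP}$. It is *idle* if $c=0$ and *busy* if $c=1$. It is an *overflow state* if it is busy and $\sigma$ is defined at $z$ in $\mathbf{NSUP}$. The initial state and all marker states are idle, and $\sigma'$ cannot occur at an idle state.

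To describe immediate delivery, put $r(y):=\sigma'$ for busy $y$ and $r(y):=\epsilon$ for idle $y$. For $w\in\Sigma^*$, obtain $h(w)$ by replacing each $\sigma$ in $w$ with $\sigma\sigma'$. The label of $y$ is
$$F(y):=\{w\in\Sigma^*\mid \eta(y,\,r(y)h(w))\text{ is defined and lies in }Y_m\}.$$

**Definition 2.** A transition $(y,a,y')$ of $\mathbf{SUP}'$ is *faulty* if $F(y')\ne F(y)/Pa$, or $F(y')=\emptyset$, or $y'$ is an overflow state.

No delay bound appears in this definition.

**Lemma 1.** *Assume (1) and (2), and let $1\le d\le\infty$. Then $\mathbf{SUP}$ is $d$-robust if and only if $F(y_0)=K$ and no transition in $T_d$ is faulty.*

The proof is in Appendix A. Its main point is that (5) can be applied again after each event, with the channel emptied first. The continuation that (5) promises can therefore always be chosen free of further delay.

By Lemma 1 and (7), once a bound fails, all larger bounds fail. This justifies the following search.

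**Algorithm 1** ([4, Algorithm 3]). Test $d$-robustness for $d=1,2,\dots$. At the first $d$ that fails, stop and output $d_{max}:=d-1$.

Termination comes from the next lemma, proved in Appendix B.

**Lemma 2.** $T_m=T_\infty$.

**Theorem 1.** *Let $\sigma$ be transmitted as in Sect. III, with (1) and (2) in force, and let $m$ be the state size of $\mathbf{SUP}'$.*

*(a) If $\mathbf{SUP}$ is $e$-robust and $1\le d\le e\le\infty$, then it is $d$-robust.*

*(b) $\mathbf{SUP}$ is $\infty$-robust if and only if it is $m$-robust.*

*(c) If $\mathbf{SUP}$ is not $\infty$-robust, then Algorithm 1 stops after at most $m$ tests, so $d_{max}\le m-1$. For every $d\ge1$, $\mathbf{SUP}$ is then $d$-robust if and only if $d\le d_{max}$. In particular, some bound $d\ge 1$ is tolerated if and only if $d_{max}>0$, and in that case $d_{max}$ is the maximal delay bound.*

*Proof.* Part (a) follows from Lemma 1 and (7), and part (b) from Lemmas 1 and 2. In (c), the bound $m$ fails by (b), so the least failing bound $d_{max}+1$ exists and is at most $m$. All smaller bounds pass, and all larger ones fail by (a). ∎

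Theorem 1 contains Lemma 1, Lemma 2 and Proposition 2 of [4].

*Remark 1 (Computation).* Consider the deterministic generator on the idle states whose $a$-transition, for $a\in\Sigma$, takes $y$ to $\eta(y,h(a))$, and whose marker set is $Y_m$. Started at $\eta(y,r(y))$, it marks $F(y)$. So the language conditions in Lemma 1 are equality and emptiness tests on this generator and $\mathbf{SUP}$. The set $T_d$ is found by reachability in $\mathbf{SUP}'_d$, and only $d\le m$ matters. Thus deciding $\infty$-robustness and computing $d_{max}$ take time polynomial in the sizes of $\mathbf{NSUP}$ and $\mathbf{SUP}$.

*Remark 2 (Reordering).* Lemma 4 of [4] asserts that a marked string stays marked when its delivery is moved earlier. That assertion needs a further hypothesis. If the recipient enables an event $\alpha$ only until $\sigma'$ arrives, then $\sigma\alpha\sigma'$ may be marked while $\sigma\sigma'\alpha$ is impossible. The present proof does not reorder events.

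## V. Case Study: A Machine with Two Job Types

### A. Model and Local Controller

Fix $n\ge1$. A machine $\mathbf G_1$ starts one job, by event $\sigma$ or $\rho$, and finishes it by event $\tau$ after at least $n$ ticks. These three events are uncontrollable. The states are $0,\dots,n+2$, with $0$ initial and $n+2$ marked. The transitions are
$$0\xrightarrow{\sigma,\ \rho}1\xrightarrow{tick}2\xrightarrow{tick}\cdots\xrightarrow{tick}n+1\xrightarrow{\tau}n+2,$$
together with $tick$ selfloops at $0$, $n+1$ and $n+2$.

An inspector $\mathbf G_2$ has one state, which is marked, with selfloops $tick$ and $\alpha$. The prohibitible event $\alpha$ is to be allowed only after a job of type $\sigma$ has finished. With $A:=\{tick,\alpha\}^*$ and $U_k:=tick^{\,n+1-k}\,tick^*\,\tau$, the optimal behavior is
$$K=tick^*\,(\sigma U_1A\ \cup\ \rho\,U_1\,tick^*).$$

This behavior is enforced by a local controller for $\mathbf G_2$ over $\{\sigma,\tau,\alpha\}$. It has three states, all marked, with $0$ initial and transitions $0\xrightarrow{\sigma}1\xrightarrow{\tau}2$. Event $\alpha$ is selflooped at $2$, and $\sigma,\tau$ are selflooped wherever they are otherwise undefined.

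### B. Maximal Delay Bound

Send $\sigma$ through the channel. Writing states as (machine, controller, channel), we obtain the following list, in which $1\le k\le n+1$.

| State $y$ of $\mathbf{SUP}'$ | $F(y)$ |
|---|---|
| $(0,0,0)$ | $K$ |
| $(k,0,0)$ | $U_k\,tick^*$ |
| $(k,0,1)$, $(k,1,0)$ | $U_kA$ |
| $(n+2,0,0)$, $(n+2,0,1)$, $(n+2,1,0)$ | $tick^*$ |
| $(n+2,2,0)$ | $A$ |

Thus $m=3n+8$. No label is empty and there is no overflow state. The only faulty transition is
$$(n+1,0,1)\xrightarrow{\tau}(n+2,0,1),$$
where the controller sees the job finish before it learns that the job began. This transition lies in $T_d$ exactly when $d\ge n$. By Lemma 1,
$$d_{max}=n-1=(m-11)/3.$$
The linear order in Theorem 1(c) is therefore best possible.

## VI. Conclusions

For a nonblocking supervisor, one channel of capacity one, and a recipient that always accepts delivery, we have reduced delay-robustness to an initial condition and the avoidance of a fixed set of transitions. Correctness and termination of the search for the maximal delay bound both follow, and the search needs at most $m$ tests. Since $\mathbf{SUP}'$ is a product over all agents, $m$ may itself be large. Finding the faulty transitions without building that product is a natural next problem.

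## Appendix A: Proof of Lemma 1

For $s\in B_d$ leading to state $y$, write $F(s):=F(y)$ and $\hat s:=s\,r(y)$. By (2), $\hat s\in B_d$. Moreover, $\hat s$ leads to an idle state and $P\hat s=Ps$. Appending $r(y)h(w)$ to $s$ adds no tick to any transmission, so
$$w\in F(s)\iff \hat s\,h(w)\in M_d. \tag{8}$$

**Step 1: condition (6).** A violation of (6) is a string $s\in P_{ch}^{-1}L(\mathbf{CH}_d)$ such that $s\sigma\in L(\mathbf{NSUP})$ and the channel refuses $\sigma$ after $s$. Such an $s$ lies in $B_d$, because $L(\mathbf{NSUP})$ is prefix-closed. The channel refuses $\sigma$ exactly when it is not at state $0$. So the violations are precisely the strings of $B_d$ that lead to an overflow state. Since $y_0$ is idle, (6) holds if and only if no transition in $T_d$ enters an overflow state.

**Step 2: the labels.** The rest of the criterion says that $F(y_0)=K$ and that $F(sa)=F(s)/Pa\ne\emptyset$ whenever $a\in\Sigma'$ and $sa\in B_d$. Since $K\ne\emptyset$, induction on the length of $s$ gives
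$$F(s)=K/Ps\ne\emptyset\qquad\text{for all }s\in B_d. \tag{9}$$
Conversely, (9) gives these statements back, because $K/P(sa)=(K/Ps)/Pa$. It remains to show that (9) is equivalent to (3)–(5).

**Step 3: (9) implies (3)–(5).** Let $s\in B_d$ lead to $y$, and let $(Ps)w\in K$. Then $w\in F(s)$, so by (8) the string $v:=r(y)h(w)$ satisfies (5). Taking $s=\epsilon$ gives $K\subseteq PM_d$, and taking prefixes gives $\overline K\subseteq PB_d$.

For the reverse inclusions, each $s\in B_d$ has $K/Ps\ne\emptyset$, so $Ps\in\overline K$. If $s\in M_d$, then $\hat s=s$, so $\epsilon\in F(s)$ and $Ps\in K$. Together with (1), this proves (3) and (4).

**Step 4: (3)–(5) imply (9).** Let $s\in B_d$. By (1) and (3), $K/Ps\neq\emptyset$. By (8) and (4), $F(s)\subseteq K/Ps$. We prove
$$(Ps)w\in K\ \Rightarrow\ \hat s\,h(w)\in M_d$$
for all $s\in B_d$ at once, by induction on the length of $w$. By (8), this is the remaining inclusion.

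Apply (5) to $\hat s$ to obtain $v$ with $Pv=w$ and $\hat sv\in M_d$. Since $\hat s$ leads to an idle state, $v$ does not begin with $\sigma'$.

If $w=\epsilon$, this forces $v=\epsilon$, so $\hat s\in M_d$.

If $w=aw'$ with $a\in\Sigma$, it forces $v$ to begin with $a$. Then $t:=\hat sa$ lies in $B_d$, and $(Pt)w'=(Ps)w\in K$. The string $t$ leads to a busy state exactly when $a=\sigma$, so $\hat t=\hat s\,h(a)$. The induction hypothesis for $t$ and $w'$ gives
$$\hat s\,h(w)=\hat t\,h(w')\in M_d. \qquad ∎$$

## Appendix B: Proof of Lemma 2

Let $(y,a,y')\in T_\infty$, and let $s$ be a shortest string leading from $y_0$ to $y$. It repeats no state, so $sa$ has length at most $m$. Hence $sa$ contains at most $m$ ticks and lies in $B_m$, which gives $(y,a,y')\in T_m$. The reverse inclusion is part of (7). ∎
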